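\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Prb}{\mathbb P}
\title{A short proof of the finite-budget certificate\\for Buehler confidence limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Buehler confidence limit is the value of a constrained minimization, and a computed limit inherits its coverage if it does not exceed that value.
\citet{li2026} proved that a branch-and-bound computation encloses the ideal limit, with monotone endpoints, at every checkpoint.
We give a shorter proof under the same hypotheses.
The reported endpoint equals Buehler's own formula evaluated on the leaves of the subdivision tree, excluded leaves included.
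In this form it involves neither the incumbent nor the history of exclusions, so validity and monotonicity can be read off directly.
We also bound the computed interval by ideal limits at two neighbouring levels.
This reduces Li's convergence theorem to continuity of the limit in the significance level.
\end{abstract}

\noindent\textbf{Keywords:} Buehler confidence limits; system reliability; branch-and-bound; numerical certification.

\section{Introduction}
\label{sec:introduction}
An exact lower confidence limit for system reliability usually has to be found by numerical minimization, and an error in the wrong direction can destroy its coverage.
In an example of \citet{li2026}, two series components pass all of their six and eight tests.
The $90\%$ limit of \citet{buehler1957} is $0.1^{1/6}\approx0.681$, but a search that stops at the feasible point $(0.85,0.85)$ returns $0.7225$.

Li avoids this error by a branch-and-bound computation.
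It covers the parameter space by cells, excludes some of them, and records the best feasible value found, called the incumbent.
The main theorem of that paper, the finite-budget certificate, says that the resulting interval contains the ideal limit at every checkpoint and never widens.
Its proof follows the cells that are retained.
The region they must cover changes with the incumbent, and each operation of the algorithm has to be checked against that region and against the reported endpoint.

In this paper, we leave the excluded cells in place for the purposes of the proof.
The cells then cover the whole parameter space at all times, and Buehler's formula can be applied to them as if they were parameter values.
The number so obtained is below the ideal limit and can only increase under subdivision.
One comparison shows that it is the number Li's algorithm reports.

We obtain three results.
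First, this identity proves the finite-budget certificate (Li's Theorem~2) in full generality.
Second, a two-sided inequality at each checkpoint proves the convergence theorem (Li's Theorem~3) without extracting subsequences or following a branch of the tree.
Third, the coverage statements (Li's Corollary~1 and Theorem~4) follow by the usual arguments, which we include for completeness.
No result of \citet{li2026} is used in the proofs.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:framework} sets up the ordered limit.
Section~\ref{sec:algorithm} describes the computation and proves its guarantees.
Section~\ref{sec:conclusion} concludes.

\section{Related work}
\label{sec:literature}
\subsection{Ordered limits and conservative computation}
The ordered construction is due to \citet{buehler1957}, and \citet{lloyd2003} treat its validity and optimality in general models.
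Restricting the optimization to a confidence set, at the price of that set's error probability, is the device of \citet{bergerboos1994}.
Computations that err only on the conservative side occur elsewhere in statistics.
The branch-and-bound shortcut of \citet{vesely2023} for closed testing remains valid when stopped early, and \citet{wangliu2026} obtain limits from interval bounds on a maximized $p$-value.
The algorithm and the certificate studied here are those of \citet{li2026}, whose proof is the only one we know of the theorem in this form.

\subsection{Bounds from subdivision trees}
Taking the least bound over the leaves of a tree is a classical idea in branch-and-bound.
For unconstrained minimization with best-bound selection, \citet{balakrishnan1991} and \citet{boyd2003} keep the entire partition and regard pruning as a way to save storage.
For discrete problems, \citet{benade2019} treat a partial tree as a dual solution that proves a bound.
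We borrow this point of view.
Li's endpoint is defined differently, from the incumbent and the retained cells, under an arbitrary selection rule and inexact evaluation of the constraint.
Our step is to identify that endpoint with a leaf bound and to derive the whole theorem from the identification.

Perturbing the level of a constraint is also an established technique.
\citet{luedtkeahmed2008} use it to compare probabilistically constrained problems with their sample approximations, and \citet{kirst2025} use it to obtain convergent upper bounds in spatial branch-and-bound.
Section~\ref{sec:accuracy} applies it to the significance level.

\section{Statistical formulation}
\label{sec:framework}
\subsection{The model and the ordered limit}
Let $X$ have law $P_\theta$ with $\theta\in\Theta$, and let $R:\Theta\to[0,1]$ be the reliability.
Fix a real statistic $T$ and a level $\alpha\in(0,1)$.
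For an observation $x$ and any real $\beta$, put
\begin{equation}
G_x(\theta)=\Prb_\theta\{T(X)\ge T(x)\},
\qquad
L_\beta(x)=\inf\{R(\theta):\theta\in\Theta,\ G_x(\theta)>\beta\}.
\label{eq:ideal}
\end{equation}
Throughout, the infimum of the empty set is one.
The ideal limit is $L_\alpha(x)$, and $\theta$ is \emph{feasible} if $G_x(\theta)>\alpha$.
As in \citet{li2026}, the random quantities considered are taken to be measurable.

\subsection{Coverage of the ideal limit}
The next fact is classical and is needed only for the two corollaries.

\begin{proposition}[Tail inequality]
\label{prop:tail}
For $\theta_0\in\Theta$ and $\beta\in(0,1)$,
\[
\Prb_{\theta_0}\{L_\beta(X)>R(\theta_0)\}
\le\Prb_{\theta_0}\{G_X(\theta_0)\le\beta\}\le\beta.
\]
\end{proposition}
\begin{proof}
The first inequality follows from \eqref{eq:ideal}.
The middle event is $\{T(X)\in A\}$, where $A=\{y:\Prb_{\theta_0}(T(X)\ge y)\le\beta\}$.
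The set $A$ is the union of an increasing sequence of half-lines $[y_n,\infty)$ with $y_n\in A$.
Each contains $T(X)$ with probability at most $\beta$, and hence so does $A$.
\end{proof}

\section{Certification from the leaves of the tree}
\label{sec:algorithm}
\subsection{Cell bounds and the algorithm}
We fix $x$ and write $G$ and $L_\beta$ for $G_x$ and $L_\beta(x)$.
A \emph{cell} is a set $B\subseteq\Theta$ carrying two numbers $a(B),q(B)\in[0,1]$.
A \emph{candidate} is a point $\theta_c\in\Theta$ carrying two numbers $g^-(\theta_c),r^+(\theta_c)$.
These bounds are \emph{valid} if
\begin{equation}
\begin{aligned}
a(B)&\le R(\theta), & G(\theta)&\le q(B) &&\text{for all }\theta\in B,\\
R(\theta_c)&\le r^+(\theta_c), & g^-(\theta_c)&\le G(\theta_c).
\end{aligned}
\label{eq:valid}
\end{equation}

Li's algorithm starts from the incumbent $u=1$ and finitely many retained cells that cover $\Theta$.
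It applies the following operations, chosen by any rule.
\begin{enumerate}
\item Test a candidate. If $g^-(\theta_c)>\alpha$, accept it and replace $u$ by $\min\{u,r^+(\theta_c)\}$.
\item Exclude a retained cell with $q(B)\le\alpha$.
\item Exclude a retained cell with $a(B)\ge u$.
\item Subdivide a retained cell, replacing it by finitely many children that cover it.
\end{enumerate}
Recomputing the bounds of a cell counts as a subdivision with one child.
Lower bounds are \emph{inherited} if $a(B')\ge a(B)$ whenever $B'$ is a child of $B$.

Checkpoints are taken between operations, at times when every retained cell has $q(B)>\alpha$.
If $u_k$ is the incumbent and $\mathcal B_k$ the family of retained cells at checkpoint $k$, the algorithm reports
\begin{equation}
\ell_k=\min\bigl(\{u_k\}\cup\{a(B):B\in\mathcal B_k\}\bigr).
\label{eq:reported}
\end{equation}

\subsection{Validity at each checkpoint}
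A \emph{leaf} at checkpoint $k$ is a cell that has been created and not subdivided, whether it is retained or excluded.
Replacing $\theta$, $R$ and $G$ in the definition of $L_\alpha$ by $B$, $a$ and $q$ gives
\begin{equation}
m_k=\inf\{a(B):B\text{ is a leaf at checkpoint }k,\ q(B)>\alpha\}.
\label{eq:leaf}
\end{equation}

\begin{theorem}[Finite-budget certificate]
\label{thm:bounds}
Suppose that the bounds of all cells and accepted candidates are valid.
Then, for every observation, every choice of operations and every checkpoint,
\[
0\le\ell_k=m_k\le L_\alpha\le u_k\le1.
\]
The sequence $u_k$ is nonincreasing, and $\ell_k$ is nondecreasing if lower bounds are inherited.
\end{theorem}
\begin{proof}
The leaves cover $\Theta$, and a leaf containing a feasible $\theta$ has $q(B)>\alpha$ and $a(B)\le R(\theta)$.
The incumbent is the running minimum of $1$ and of values $r^+(\theta_c)\ge R(\theta_c)$ at feasible points.
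Thus $u_k$ is nonincreasing and
\[
0\le m_k\le L_\alpha\le u_k\le1.
\]
The leaves counted in \eqref{eq:leaf} are the retained cells together with cells excluded by operation~3, and the latter have $a(B)\ge u_k$.
Hence
\[
\ell_k=\min\{u_k,m_k\}=m_k.
\]
Finally, each new leaf at checkpoint $k+1$ descends from a cell of $\mathcal B_k$, which is counted in $m_k$, so inheritance gives $m_{k+1}\ge m_k$.
\end{proof}

Apart from the additional identity $\ell_k=m_k$, this is Theorem~2 of \citet{li2026}.
The proof there justifies both exclusion rules in order to maintain the invariant that the retained cells cover $\{G>\alpha,\ R<u_k\}$.
It then treats feasible parameters inside and outside that set separately, and checks monotonicity under subdivision, exclusion and incumbent updates in turn.
In the proof above, the covered set is always $\Theta$, so there is no changing invariant and no division of the feasible parameters into cases.
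Operations 1--3 do not alter \eqref{eq:leaf}, so monotonicity is checked for subdivision alone.
The algorithm itself is unchanged and need not store the excluded cells.

\begin{corollary}[Stopping and selection]
\label{cor:coverage}
Consider any runs with valid bounds, possibly randomized, for the same $T$ and $\alpha$.
Under every $\theta_0$, with probability at least $1-\alpha$, all their reported endpoints are at most $R(\theta_0)$.
In particular, this holds for an adaptively chosen endpoint and for a maximum of endpoints.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:bounds}, none of the endpoints exceeds $L_\alpha(X)$.
Apply Proposition~\ref{prop:tail}.
\end{proof}

\subsection{Accuracy and convergence}
\label{sec:accuracy}
In this subsection all bounds are valid, and each retained cell $B$ has a representative $\theta_B\in B$ that has been tested as a candidate.
Let $e_k\ge0$ be the supremum, over $B\in\mathcal B_k$ and $\theta\in B$, of the four errors
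\begin{equation}
R(\theta)-a(B),\qquad q(B)-G(\theta),\qquad
r^+(\theta_B)-R(\theta),\qquad G(\theta)-g^-(\theta_B),
\label{eq:errors}
\end{equation}
with $e_k=0$ if no cell is retained.
Li's hypotheses for convergence provide the following conditions.
\begin{enumerate}
\item[(i)] $\Theta$ is a compact metric space, $R$ and $G$ are continuous, and
\begin{equation}
L_\alpha=\inf\{R(\theta):G(\theta)\ge\alpha\}.
\label{eq:regular}
\end{equation}
\item[(ii)] As $k\to\infty$, the diameter of $B$ and the differences $\inf_BR-a(B)$ and $q(B)-\sup_BG$ tend to zero uniformly over $B\in\mathcal B_k$.
\item[(iii)] The differences $r^+(\theta_B)-R(\theta_B)$ and $G(\theta_B)-g^-(\theta_B)$ tend to zero in the same sense.
\end{enumerate}

\begin{theorem}[Accuracy and convergence of the interval]
\label{thm:convergence}
At each checkpoint,
\begin{equation}
L_{\alpha-e_k}-e_k\le\ell_k\le u_k\le L_{\alpha+e_k}+e_k.
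\label{eq:sandwich}
\end{equation}
Under \textup{(i)--(iii)}, both $\ell_k$ and $u_k$ converge to $L_\alpha$, so any positive width is reached after finitely many checkpoints.
\end{theorem}
\begin{proof}
Write $e=e_k$.
A point $\theta$ of a retained cell $B$ has $G(\theta)\ge q(B)-e>\alpha-e$, so $L_{\alpha-e}\le R(\theta)\le a(B)+e$.
Since also $L_{\alpha-e}\le L_\alpha\le u_k$, the left inequality follows from \eqref{eq:reported}.

Now let $G(\theta)>\alpha+e$, and take a leaf $B$ containing $\theta$; it has $q(B)>\alpha$.
If $B$ was excluded, then $u_k\le a(B)\le R(\theta)$.
If it is retained, then $g^-(\theta_B)\ge G(\theta)-e>\alpha$, so $u_k\le r^+(\theta_B)\le R(\theta)+e$.
Taking the infimum over $\theta$ gives the right inequality.

Under (i)--(iii), each error in \eqref{eq:errors} is at most one of the differences in (ii) and (iii) plus the oscillation of $R$ or $G$ on $B$.
Uniform continuity therefore gives $e_k\to0$, and it remains to show that the nondecreasing function $\beta\mapsto L_\beta$ is continuous at $\alpha$.
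It is right-continuous because $\{G>\alpha\}=\bigcup_{\beta>\alpha}\{G>\beta\}$.
For left-continuity, let $t<L_\alpha$.
By \eqref{eq:regular}, $G<\alpha$ on the compact set $\{R\le t\}$.
Hence $G\le\beta$ there for some $\beta<\alpha$, which gives $L_\beta\ge t$.
\end{proof}

Inequality \eqref{eq:sandwich} needs no topological assumption and quantifies the convergence.
For instance, if $|L_\beta-L_\alpha|\le\kappa|\beta-\alpha|$ for $|\beta-\alpha|\le e_k$, then $u_k-\ell_k\le2(1+\kappa)e_k$.

Two variants of the algorithm are covered by the same proof.
First, testing may be postponed, provided each cell is eventually tested or excluded; the last two errors in \eqref{eq:errors} then refer to the cells that are tested.
Choose a checkpoint $j\ge k$ by which all cells of $\mathcal B_k$ have been tested or excluded.
The second paragraph of the proof gives $u_j\le L_{\alpha+e_k}+e_k$, which suffices for convergence because the incumbent is nonincreasing.
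Second, under \eqref{eq:regular} Li also allows the closed constraint, with acceptance when $g^-\ge\alpha$ and exclusion when $q<\alpha$.
The proof of Theorem~\ref{thm:bounds} then applies with $\ge\alpha$ in place of $>\alpha$, and that of Theorem~\ref{thm:convergence} applies with any $e>e_k$.

\subsection{Simulation and localization}
Let $\gamma,\delta\ge0$ satisfy $\alpha_0=\alpha-\gamma-\delta>0$, and let $C(X)\subseteq\Theta$ be a confidence region with coverage at least $1-\gamma$.
Define $L_{\alpha_0,C}(x)$ by \eqref{eq:ideal} with $C(x)$ in place of $\Theta$ and $\beta=\alpha_0$.
If the algorithm is run on $C(x)$ at level $\alpha_0$ with simulated bounds, Theorem~\ref{thm:bounds} shows that its endpoints are at most $L_{\alpha_0,C}(x)$ whenever those bounds are all valid.

\begin{corollary}[Allocation of errors]
\label{cor:risk}
Suppose that all reported endpoints are at most $L_{\alpha_0,C}(X)$ on an event $E$, and that $\Prb(E\mid X=x)\ge1-\delta$ for every $x$.
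Then, under every $\theta_0$, the probability that some reported endpoint exceeds $R(\theta_0)$ is at most $\alpha$.
\end{corollary}
\begin{proof}
An endpoint can exceed $R(\theta_0)$ only if $E$ fails, or $\theta_0\notin C(X)$, or $G_X(\theta_0)\le\alpha_0$.
By the hypotheses and Proposition~\ref{prop:tail}, the union of these events has probability at most $\delta+\gamma+\alpha_0=\alpha$.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
The certified endpoint is the Buehler limit of a finite problem in which leaves stand for parameter values.
Its validity comes from the covering, and its monotonicity from inheritance.
Candidates and exclusions can influence which tree is built and when the computation stops, but the reported limit is determined by the leaves and their bounds.

The original proof of the certificate was already elementary, and the gain here is the removal of its bookkeeping.
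For convergence, the shorter argument also gives an error bound at each checkpoint.
Constructing valid bounds \eqref{eq:valid} for a particular model is a separate task, for which \citet{li2026} gives corner, Bernstein and probability-distance methods.

\end{document}
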